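\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amsthm, amssymb, mathtools, cite}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Differential transcendence of generic value functions and recovery of structured dynamics and rewards from one stationary policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies inverse reinforcement learning when the disturbance is arbitrary, so that demonstrations reveal only the feedback policy. The setting is the analytic, control-affine, infinite-horizon regulator with $n\geq2$ states, independent inputs, a controllable linearization, a quadratic control cost, and a state cost with positive definite Hessian at the origin. For every such plant, and for almost every choice of the quadratic and cubic terms of the state cost, the derivatives of the value function with respect to $n-1$ suitable coordinates are shown to be algebraically independent. As a consequence, the policy on any open set determines both the dynamics and the reward, up to two constants and potential shaping, within a nonparametric class of structured models. The class contains all elementary functions and all finite compositions of analytic functions of at most $n-2$ variables, and the growth exponent that defines it is sharp. With exact measurements, an arbitrarily short trajectory driven by a sufficiently rough disturbance suffices. For fully actuated agents with known features, an exponentially convergent online estimator is obtained under the same conditions.
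\end{abstract}

\section{Introduction}
An optimal policy is shaped by what an agent wants and by the dynamics that it plans with. This paper aims to recover both from the policy alone. The question arises in inverse reinforcement learning (IRL) \cite{Ng2000,Kalman1964} under disturbances. In \cite{Self2020}, the disturbance is generated by a known exosystem and is estimated through its effect on a second, co-located agent with known dynamics. The estimate is used to learn the dynamics of the demonstrator, and then its reward. If nothing is known about the disturbance, then any observed motion is compatible with any dynamics, and only the map from states to actions remains.

For known dynamics, the ambiguity of the reward is studied in \cite{Kalman1964,Ng1999,Cao2021,Jean2019,Town2022}. Methods that infer dynamics from behavior are developed in \cite{Herman2016,Reddy2018}, but in unrestricted Markov decision processes one policy does not separate beliefs from preferences \cite{Magnac2002,Rawat2026}, and even the optimal actions for all rewards need not determine the transitions \cite{Batra2026}. Positive results use more information, such as policies for many known goals \cite{Richens2025} or action values for known rewards \cite{Letcher2026}. The closest result, \cite{Yu2026}, recovers a linear plant and a quadratic cost from a time-varying finite-horizon gain and the undisturbed closed-loop motion. None of this information is available here. Moreover, a stationary linear quadratic regulator is optimal for a continuum of inequivalent plants and costs, which suggests that the problem has no solution.

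The main contribution is to show that the linear quadratic case is exceptional. The results concern analytic regulators with $n\geq2$ states that satisfy the nondegeneracy conditions of Assumption~\ref{as:reg}. Theorem~\ref{thm:free} states that for \emph{every} such plant, and almost every choice of the quadratic and cubic terms of the state cost, the derivatives of the value function with respect to $n-1$ suitable coordinates are algebraically independent. The same holds for almost every quadratic cost and almost every perturbation of the drift by terms of degree one and two. For structured models, a class that includes all elementary formulas and finite networks with the usual analytic activations, this means that the value function obeys no algebraic differential equation beyond the Hamilton-Jacobi-Bellman (HJB) equation and its consequences. Theorem~\ref{thm:id} deduces that any other structured model with the same policy, however large, has the same drift, control effectiveness, and reward, up to scaling and shaping. Theorem~\ref{thm:sharp} shows that the growth condition defining the class is sharp.

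The proofs borrow several classical ideas. The use of infinitely many resonances to exclude a relation goes back to Poincar\'e \cite{Poincare1892}. Counting derivatives to limit superpositions is due to Hilbert and Ostrowski \cite{Ostrowski1920}, and the growth function used here is that of Kolchin \cite{Kolchin1973}. Linearization by K\"ahler differentials follows Johnson \cite{Johnson1969}. Related work includes \cite{Katriel2003}, where generic polynomial flows are shown not to be differentially algebraic in the initial state, and \cite{Ohtsuka2011}, on Hamilton-Jacobi equations whose solutions have algebraic gradients. Identification requires more than the absence of a closed form: it requires a description of \emph{all} relations satisfied by one particular solution.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:trans} proves the transcendence theorem, and Section~\ref{sec:irl} proves the identification theorem. Section~\ref{sec:est} treats estimation from recorded data. An example is given in Section~\ref{sec:ex}, followed by conclusions in Section~\ref{sec:con}.

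\section{Notation}\label{sec:not}
Multi-indices belong to $\mathbb{N}_0^n$, the sum of the entries of $\beta$ is $|\beta|$, and $\B:=\{\beta\in\mathbb{N}_0^n:\beta_1=0\}$. Gradients are column vectors. The order $\ord U$ of a power series is the lowest degree that occurs in it, and $[y^i]U$ is the coefficient of $y^i$. A vector field $X$ is identified with the operator $\sum_iX_i\partial_i$, and $\ad_XY:=XY-YX$. The $2\times2$ minors of two vectors are collected in $X\wedge Y$. A domain is a nonempty connected open set. A field of functions on a domain is a subfield of the field of quotients of its real analytic functions.

\section{Problem Formulation}\label{sec:prob}
Consider one agent with the dynamics
\begin{equation}
\dot x=f(x)+g(x)u+d(t),\label{eq:dyn}
\end{equation}
where $x\in\R^n$, $n\geq2$, $u\in\R^m$, and $d$ is an unknown disturbance. The columns of $g$ are denoted by $g_i$. As in \cite{Self2020}, the agent uses the feedback that minimizes
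\begin{equation}
J=\int_{T_0}^\infty\left(Q(x)+u^TRu\right)\dif t
\end{equation}
when $d=0$, and the integrand is called the reward. A \emph{model} is a tuple $(f,g,Q,R)$ in which $f$, $g$, and $Q$ are real analytic on a domain and $R$ is a constant symmetric positive definite matrix. All four are unknown.

\begin{assumption}\label{as:reg}
The true model is analytic near the origin, $f(0)=0$, $Q(0)=0$, $\nabla Q(0)=0$, and $\nabla^2Q(0)>0$. The pair $A:=\frac{\partial f}{\partial x}(0)$, $B:=g(0)$ is controllable, and $B$ has rank $m$.
\end{assumption}

Let $G:=\frac14gR^{-1}g^T$ and $H(p):=f^Tp-p^TGp+Q$. By \cite{Albrekht1961,Lukes1969}, the HJB equation $H(\nabla V)=0$ has an analytic solution
\begin{equation}
V(x)=x^TPx+U(x),\quad\ord U\geq3,\label{eq:V}
\end{equation}
near the origin, where $P$ is the stabilizing solution of the Riccati equation, and $k:=-\frac12R^{-1}g^T\nabla V$ is the locally optimal stabilizing feedback. Let $\X\ni0$ be a domain on which the model and $V$ are analytic. The agent applies $u=k(x)$ on $\X$. The closed-loop field $F:=f+gk$ has a Hurwitz linearization.

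\begin{defn}
A model $(\tilde f,\tilde g,\tilde Q,\tilde R)$ \emph{explains} a feedback $k$ on a domain $\X'$ if some locally Lipschitz function $\tilde V$ satisfies, almost everywhere on $\X'$,
\begin{equation}
\tilde g^T\nabla\tilde V=-2\tilde Rk,\quad\tilde f^T\nabla\tilde V=k^T\tilde Rk-\tilde Q.\label{eq:explain}
\end{equation}
\end{defn}

Equations \eqref{eq:explain} say that $\tilde V$ solves the HJB equation of the second model with minimizer $k$. That model need not satisfy Assumption~\ref{as:reg}. It reproduces every demonstration in $\X'$ with the disturbance $\dot x-\tilde f-\tilde gu$, so it cannot be rejected if disturbances are unrestricted.

\begin{defn}
A model is \emph{equivalent} to the true model on $\X'\subset\X$ if there are constants $\rho\neq0$ and $c>0$, and a locally Lipschitz function $h$, such that almost everywhere $g^T\nabla h=0$ and
\begin{equation}
(\tilde f,\tilde g)=\rho(f,g),\quad\tilde R=cR,\quad\tilde Q=c\left(Q-f^T\nabla h\right).
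\end{equation}
\end{defn}

The constants change the units of time and cost. The term $f^T\nabla h$ is potential shaping \cite{Ng1999}, since it equals $\dot h$ along every undisturbed trajectory. Every equivalent model explains $k$, with $\tilde V=c(V+h)/\rho$. The objective is to prove the converse. This is impossible among all analytic models (Theorem~\ref{thm:sharp}), which motivates the following class.

\begin{defn}\label{def:str}
For a finite family of analytic functions on a domain, let $K_j$ be the field generated over $\R$ by $x_1,\ldots,x_n$ and the partial derivatives of orders $0,\ldots,j$ of the family. Let $\omega(j)$ be the transcendence degree of $K_j$ over $\R$. The family, and the field $K:=\bigcup_jK_j$, are called \emph{structured} if $\omega(j)=o(j^{n-1})$. A model is structured if the entries of $(f,g,Q)$ form a structured family.
\end{defn}

This property is preserved by finite unions, linear changes of coordinates, and restriction to subdomains.

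\begin{remark}
A function is structured if it is built from finitely many arithmetic operations and compositions with (i) analytic functions of one variable that satisfy an algebraic differential equation, and (ii) arbitrary analytic functions of at most $n-2$ variables. Indeed, its derivatives up to order $j$ are rational in $x$ and in the derivatives up to order $j$ of the building blocks, evaluated at their arguments. A block of type (i) contributes $O(1)$ to $\omega(j)$, and a block of type (ii) contributes $O(j^{n-2})$. Type (i) covers elementary functions and networks of any size with sigmoidal or Gaussian activations. Type (ii) covers mechanical systems with at least two degrees of freedom whose models are polynomial in the velocities, with arbitrary analytic dependence on the configuration.
\end{remark}

\begin{assumption}\label{as:str}
The true model is structured.
\end{assumption}

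\section{Transcendence of the Value Function}\label{sec:trans}
This section shows that the following property is generic.

\begin{defn}
The value function is \emph{free} if, in some linear coordinates, the functions $\partial^\beta V$, $\beta\in\B$, are algebraically independent over every structured field on every subdomain of $\X$.
\end{defn}

The Taylor coefficients of $V$ are rational in the data. In a suitable complex family of problems, they have poles along infinitely many resonances of the closed-loop eigenvalues. It will be shown that an additional differential equation would cancel too many of these poles.

\subsection{Power Series Formulation}
Substituting \eqref{eq:V} in the HJB equation gives
\begin{equation}
b^T\nabla U=\nabla U^TG\nabla U+q,\label{eq:formal}
\end{equation}
where
\begin{equation}
\begin{aligned}
b&:=f-4GPx,\\
q&:=4x^TPGPx-2x^TPf-Q.
\end{aligned}\label{eq:triple}
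\end{equation}
The Riccati equation is the condition $\ord q\geq3$.

More generally, let $(b,G,q)$ be a triple of formal series over a field of characteristic zero, with $b(0)=0$, $G$ symmetric, and $\ord q\geq3$. Let $A_bx$ be the linear part of $b$, and let $\lambda$ be the vector of eigenvalues of $A_b$. If $U_N$ is the part of $U$ of degree $N$, then \eqref{eq:formal} expresses $(A_bx)^T\nabla U_N$ as a polynomial in the data and the coefficients of $U_3,\ldots,U_{N-1}$. On forms of degree $N$, the operator $(A_bx)^T\nabla$ has the eigenvalues $\alpha\cdot\lambda$, $|\alpha|=N$. The triple is called \emph{nonresonant} if these are nonzero for all $N\geq3$, as they are when $A_b$ is Hurwitz. In that case \eqref{eq:formal} has exactly one formal solution of order at least three. Each of its coefficients is a rational function of finitely many coefficients of the triple, regular at every nonresonant triple.

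\subsection{Resonances}
Let $\mathcal A$ be the set of $\alpha=(a,\alpha')\in\mathbb{N}_0\times\mathbb{N}_0^{n-1}$ such that $a\geq3$ and $|\alpha'|$ is a prime greater than $a+1$. The first lemma shows that these resonances produce poles in a reference problem.

\begin{lem}\label{lem:pole}
Let $\mu=(\mu_2,\ldots,\mu_n)$ be indeterminates, and let $Z(y,w_2,\ldots,w_n)$ be the solution of order at least three of
\begin{equation}
\Big(y\partial_y+\sum_j\mu_jw_j\partial_{w_j}\Big)Z=(\partial_yZ)^2+y^3+y^2\sum_jw_j.\label{eq:ref}
\end{equation}
For every $\alpha\in\mathcal A$, the coefficient $Z_\alpha$ of $y^aw^{\alpha'}$ has a pole along the hyperplane $a+\alpha'\cdot\mu=0$.
\end{lem}

\begin{proof}
Let $\ell:=|\alpha'|$. By induction on the degree, $y^2$ divides $Z$. Hence $(a+\alpha'\cdot\mu)Z_\alpha$ is a polynomial in the quantities $(\gamma_1+\gamma'\cdot\mu)^{-1}$, where $\gamma=(\gamma_1,\gamma')\leq\alpha$ componentwise, $\gamma\neq\alpha$, and $\gamma_1\geq2$. Since $\ell>a$ is prime, these quantities are finite at the point $\mu_2=\cdots=\mu_n=\mu_0:=-a/\ell$ of the hyperplane. It suffices to show that the polynomial is nonzero at this point.

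There, the recursion involves the $w_j$ only through $w:=\sum_jw_j$, and becomes
\begin{equation}
(i+j\mu_0)Z_{ij}=C_{ij}:=[y^iw^j]\left((\partial_yZ)^2+y^3+y^2w\right)\label{eq:rec}
\end{equation}
for $2\leq i\leq a$, $0\leq j\leq\ell$, $(i,j)\neq(a,\ell)$, with $Z_{20}=0$. The required value is $C_{a\ell}$ times a multinomial coefficient. Let $\nu$ be the $\ell$-adic valuation on $\mathbb{Q}$, and let $Z_j(y):=\sum_iZ_{ij}y^i$. It will be shown that $\nu(C_{a\ell})=2\ell-2$.

\emph{Step 1: lower bounds.} Since $a<\ell$, one has $\nu(Z_{i0})\geq0$. The claim is that, for $1\leq j<\ell$,
\begin{equation}
\nu(Z_{2j})\geq2j-1,\qquad\nu(Z_{ij})\geq2j\quad(i\geq3).\label{eq:val}
\end{equation}
For $1\leq j\leq\ell$, write $C_{ij}=[y^i](2Z_0'Z_j')+E_{ij}$. Since $\ord Z_0=3$, the first term is a combination of the $Z_{i'j}$, $i'<i$, with coefficients of nonnegative valuation. Also $E_{21}=1$, and every other $E_{ij}$ is an integer combination of products $Z_{i_1j_1}Z_{i_2j_2}$ with $i_1+i_2=i+2$, $j_1+j_2=j$, and $j_1,j_2\geq1$. Thus, if \eqref{eq:val} holds for all positive indices below $j$, then
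\begin{equation}
\nu(E_{2j})\geq2j-2,\qquad\nu(E_{ij})\geq2j-1\quad(i\geq3).\label{eq:valE}
\end{equation}
As $\nu(i+j\mu_0)=-1$ for $1\leq j<\ell$, induction on $j$, and on $i$ for fixed $j$, proves \eqref{eq:val}. Consequently, \eqref{eq:valE} also holds for $j=\ell$.

\emph{Step 2: the coefficient $Z_{2\ell}$.} Work modulo $w^{\ell+1}$. With $D:=\mu_0w\partial_w$, the series $r:=\sum_jZ_{2j}w^j$ satisfies the Riccati equation $Dr+2r=4r^2+w$. Define $\psi=1+\sum_{j\geq1}\psi_jw^j$ by $D\psi=-4r\psi$. Then $D^2\psi+2D\psi=-4w\psi$, that is,
\[
j\mu_0(j\mu_0+2)\psi_j=-4\psi_{j-1}.
\]
The factor on the left has valuation $-2$ for $1\leq j<\ell$, and equals the unit $a(a-2)$ for $j=\ell$. Therefore $\nu(\psi_j)=2j$ for $j<\ell$, and $\nu(\psi_\ell)=2\ell-2$. The coefficient of $w^\ell$ in $D\psi=-4r\psi$ gives
\[
4Z_{2\ell}=a\psi_\ell-4\sum_{0<j<\ell}Z_{2j}\psi_{\ell-j}.
\]
By \eqref{eq:val}, the sum has valuation at least $2\ell-1$. Hence $\nu(Z_{2\ell})=2\ell-2$.

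\emph{Step 3: the coefficient $C_{a\ell}$.} Define $Y=\sum_{i=2}^{a-1}Y_iy^i$ by $Y_2=1$ and $(i-a)Y_i=[y^i](2Z_0'Y')$ for $3\leq i<a$. Let $c_a:=[y^a](2Z_0'Y')$. The numbers $i-a$ are units, so \eqref{eq:rec} and \eqref{eq:valE} give
\begin{equation}
Z_{i\ell}\equiv Z_{2\ell}Y_i,\quad C_{a\ell}\equiv Z_{2\ell}c_a\pmod{\ell^{2\ell-1}}.\label{eq:cong}
\end{equation}
The coefficients of $Z_0$ are those of the solution of $yZ_0'=(Z_0')^2+y^3$, for which $y-2Z_0'=y\sqrt{1-4y}$. Thus
\[
\left(y\sqrt{1-4y}\,\partial_y-a\right)Y=(2-a)y^2-c_ay^a+O(y^{a+1}).
\]
The substitution $y=s/(1+s)^2$ turns the operator into $s\partial_s-a$, whose values contain no term $s^a$. It follows that
\[
c_a=(2-a)[s^a]\frac{s^2}{(1+s)^4}=(-1)^a(2-a)\binom{a+1}{3}.
\]
This is a unit because $a\geq3$ and $\ell>a+1$. By \eqref{eq:cong} and Step 2, $\nu(C_{a\ell})=2\ell-2$.
\end{proof}

The second lemma converts the poles into algebraic independence.

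\begin{lem}\label{lem:ind}
Let $\lambda_1,\ldots,\lambda_n,\eta$ be indeterminates. Let $T$ be an invertible matrix over $\C(\lambda)$, and let $G_*$ be a constant symmetric matrix with $\gamma_*:=(TG_*T^T)_{11}\neq0$. Define $z:=Tx$, $A_*:=T^{-1}\diag(\lambda)T$, and
\[
q_*:=\lambda_1^2\gamma_*^{-1}z_1^2\left(z_1+\eta(z_2+\cdots+z_n)\right).
\]
There are complex values of $(\lambda,\eta)$ at which the triple $(A_*x,G_*,q_*)$ is defined and nonresonant, and its solution $U$ has derivatives $\partial_x^\beta U$, $\beta\in\B$, that are algebraically independent over $\C$.
\end{lem}

\begin{proof}
Independence is first proved over $\C(\lambda,\eta)$. Each $\alpha\in\mathcal A$ has entries with no common factor, so the forms $\alpha\cdot\lambda$ are pairwise nonproportional. Let $\mathcal O_\alpha\subset\C(\lambda,\eta)$ be the discrete valuation ring of functions with no pole along $\alpha\cdot\lambda=0$. A fixed nonzero rational function is a unit of $\mathcal O_\alpha$ for all but finitely many $\alpha\in\mathcal A$. Finitely many such exceptions are discarded below. In particular, $T$ and $\gamma_*$ are invertible over $\mathcal O_\alpha$.

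\emph{Step 1: location of the poles.} Write $U=\sum_\gamma U_\gamma z^\gamma$. The recursion for $U_\gamma$ divides by $\gamma\cdot\lambda$ and otherwise uses only coefficients of lower degree. Hence
\begin{equation}
U_\gamma\in\mathcal O_\alpha\quad\text{if }|\gamma|\leq|\alpha|\text{ and }\gamma\neq\alpha.\label{eq:regular}
\end{equation}
In the variables $y=z_1$ and $w_j=\eta z_j$, equation \eqref{eq:formal} has coefficients in $\C(\lambda)[\eta]$. At $\eta=0$ it becomes \eqref{eq:ref}, with $\mu_j=\lambda_j/\lambda_1$ and $U=\lambda_1\gamma_*^{-1}Z$. Thus $\eta^{-|\alpha'|}U_\alpha$ is a polynomial in $\eta$ with constant term $\lambda_1\gamma_*^{-1}Z_\alpha$. By Lemma~\ref{lem:pole}, $U_\alpha\notin\mathcal O_\alpha$.

\emph{Step 2: linearization of a relation.} Suppose that a nonzero polynomial $\Phi$ over $\C[\lambda,\eta]$, in variables $v_\beta$ with $\beta\in\B$ and $|\beta|\leq e$, vanishes at $v_\beta=\partial^\beta U$. Write this as $\Phi[U]=0$, and take $\Phi$ of least degree. The series $a_\beta:=(\partial\Phi/\partial v_\beta)[U]$ are then not all zero. Let $s:=\min_\beta(\ord a_\beta-|\beta|)$, let $a_\beta^0$ be the part of $a_\beta$ of degree $s+|\beta|$, and set
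\[
L:=\sum_{\beta\in\B}a^0_\beta\partial^\beta\neq0.
\]
Let $N=|\alpha|$, and split $U=U_{<N}+U_{\geq N}$ by degree. Taylor's formula gives
\[
\Phi[U_{<N}]=-\sum_\beta a_\beta\partial^\beta U_{\geq N}+O\left(\|x\|^{2(N-e)}\right).
\]
For $N>2e+s$, the part of degree $N+s$ on the right is $-LU_N$. By \eqref{eq:regular}, the left side has coefficients in $\mathcal O_\alpha$, and so does $L(U_N-U_\alpha z^\alpha)$. Therefore $U_\alpha Lz^\alpha$ has coefficients in $\mathcal O_\alpha$. Since $U_\alpha\notin\mathcal O_\alpha$,
\begin{equation}
Lz^\alpha=0\quad\text{on the hyperplane }\alpha\cdot\lambda=0\label{eq:kill}
\end{equation}
for all but finitely many $\alpha\in\mathcal A$.

\emph{Step 3: contradiction.} A polynomial in $\alpha$ that vanishes on all but finitely many points of $\mathcal A$ is zero. Indeed, fix $a\geq3$. The lattice points of the simplex $|\alpha'|=\ell$ determine polynomials of degree at most $\ell$ on its affine hull. Hence the polynomial in $\alpha'$ vanishes on infinitely many parallel hyperplanes, and is zero. This holds for infinitely many $a$.

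Now $I(\alpha):=z^{-\alpha}Lz^\alpha$ is a polynomial in $\alpha$ over $\C(\lambda,\eta,x)$. Clear its denominators and substitute $\lambda_1=-\sum_{j\geq2}\alpha_j\lambda_j/\alpha_1$. By \eqref{eq:kill} and the preceding paragraph, the result is identically zero. Thus $\alpha\cdot\lambda$ divides $I(\alpha)$ as a polynomial in $\alpha$, and it also divides the homogeneous part of $I$ of highest degree. That part is the principal symbol of $L$, evaluated at
\[
\xi=T^T\diag(z)^{-1}\alpha.
\]
This linear substitution is invertible, and $\alpha\cdot\lambda=\xi^TA_*x$. Hence $\xi^TA_*x$ divides the principal symbol. The symbol is nonzero and does not involve $\xi_1$, whereas $\xi^TA_*x$ does, because $A_*$ is invertible. This is a contradiction.

\emph{Step 4: specialization.} Algebraic independence means that every finite set of monomials in the $\partial^\beta U$ is linearly independent. Equivalently, the matrix of their Taylor coefficients has a nonzero maximal minor. Select one such minor for each of the countably many sets. It remains to choose $(\lambda,\eta)$ outside the zeros and poles of these rational functions, the poles of the data, and the resonance hyperplanes.
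\end{proof}

\subsection{Analysis}
The next theorem transfers Lemma~\ref{lem:ind} to arbitrary plants by rescaling. The free parameters $Q_j$ and $f_j$ are scalar and vector homogeneous polynomials of degree $j$, respectively.

\begin{thm}\label{thm:free}
Let $n\geq2$. Fix $R>0$ and functions $f^o$, $g$, $Q^o$ that are analytic near the origin, with $f^o(0)=0$ and $\ord Q^o\geq2$. Consider either of the families
\begin{enumerate}
\item[(a)] $f=f^o$ and $Q=Q^o+Q_2+Q_3$;
\item[(b)] $f=f^o+f_1+f_2$ and $Q=Q^o+Q_2$.
\end{enumerate}
Outside a set of parameters of Lebesgue measure zero, every member that satisfies Assumption~\ref{as:reg} has a free value function.
\end{thm}

\begin{proof}
Assume that some member satisfies Assumption~\ref{as:reg}. Steps 1--3 prove that the $\partial^\beta U$, $\beta\in\B$, are independent over $\R$ for almost every such member.

\emph{Step 1: reduction to a limit.} Use the parameters $\chi=(P,Q_3)$ in case (a) and $\chi=(P,A_b,f_2)$ in case (b). The conditions $\ord q\geq3$ and $A_b=A-4G(0)P$ give the original parameters as polynomials in $\chi$. This map acts between spaces of equal dimension, so it sends null sets to null sets. Every member that satisfies Assumption~\ref{as:reg} is the image of a real $\chi$ with $A_b$ Hurwitz.

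The minors in Step 4 of Lemma~\ref{lem:ind} are rational in $\chi$, and a nonzero rational function vanishes only on a null set of real points. It therefore suffices, for each finite set of monomials, to find a complex $\chi$ at which one maximal minor is defined and nonzero.

For an invertible diagonal matrix $S$ and scalars $\tau,\kappa\neq0$, define
\begin{align*}
\hat f&:=\tau S^{-1}f(Sx),&\hat G&:=\tau\kappa S^{-1}G(Sx)S^{-1},\\
\hat Q&:=\tau\kappa^{-1}Q(Sx),&\hat P&:=\kappa^{-1}SPS.
\end{align*}
The triple obtained from these data by \eqref{eq:triple} has the solution $\kappa^{-1}U(Sx)$, so each minor changes by a nonzero factor. Minors are regular at nonresonant triples. Thus it is enough to construct rescaled triples that converge, coefficient by coefficient, to a triple supplied by Lemma~\ref{lem:ind}.

\emph{Step 2: case (a).} By the Brunovsk\'y normal form \cite{Brunovsky1970}, there are rows $c_1,\ldots,c_m$ and integers $n_1\geq\cdots\geq n_m\geq1$ such that the rows $c_iA^j$, $0\leq j<n_i$, form a basis, $c_iA^jB=0$ for $j<n_i-1$, and the rows $c_iA^{n_i-1}B$ are independent. These properties persist when $c_i$ is rescaled or is increased by a multiple of $c_lA^{n_l-n_i}$ with $l<i$. By the Gram-Schmidt process, the rows $c_iA^{n_i-1}B$ can therefore be made orthonormal with respect to $R^{-1}$.

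Use the coordinates $x_{ij}:=c_iA^{n_i-j}x$, $1\leq j\leq n_i$. Then $(Ax)_{i,j+1}=x_{ij}$, and $4G(0)$ is the diagonal projection $\Pi$ onto the coordinates $x_{i1}$. Let $A_0$ be $A$ with the rows $(i,1)$ replaced by zero. Divide $\lambda_1,\ldots,\lambda_n$ into consecutive groups of sizes $n_i$. Let $P_*$ be symmetric and block diagonal, where the first row and column of block $i$ list the nonleading coefficients, in decreasing degree, of the monic polynomial whose roots form group $i$. Set its other entries to zero.

The matrix $A_*:=A_0-\Pi P_*$ consists of companion blocks, and equals $T^{-1}\diag(\lambda)T$ for some $T$ over $\C(\lambda)$. The first row of $T$ is a left eigenvector of the first block, padded with zeros, so its first entry is nonzero. Hence Lemma~\ref{lem:ind} applies with $G_*=\Pi/4$. Fix the values that it supplies, and take
\[
S=\diag\left(\epsilon^{2n+j}\right)_{(i,j)},\quad\tau=\epsilon,\quad\kappa=\epsilon^{4n+1}.
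\]
Note that $Sx=O(\epsilon^{2n+1})$. The entries of $\hat G$ are $\epsilon^{2-j-j'}G_{(i,j),(i',j')}(Sx)$, so $\hat G\to\Pi/4$ as $\epsilon\to0$. The linear part of $\hat f$ is $A_0x+O(\epsilon)$, its nonlinear part is $O(\epsilon^{n+3})$, and $\hat Q^o=O(\epsilon^2)$. Select $P$ and $Q_3$ such that $\hat P=P_*$ and $\hat Q_3=-q_*$. The quadratic part of $\hat q$ vanishes by the definition of $Q_2$, and the rescaled triple converges to $(A_*x,G_*,q_*)$.

\emph{Step 3: case (b).} Order the coordinates so that $G(0)_{11}\neq0$, and apply Lemma~\ref{lem:ind} with $T=\mathrm{I}_n$ and $G_*=G(0)$. Take $S=\epsilon^3\mathrm{I}_n$, $\tau=1$, and $\kappa=\epsilon^6$, and select $\chi$ such that
\[
\hat P=\epsilon^{-1}\mathrm{I}_n,\quad A_b=\diag(\lambda),\quad\hat f_2=-\tfrac{\epsilon}{6}\nabla q_*.
\]
Euler's identity gives $-2x^T\hat P\hat f_2=q_*$. The difference $\hat G-G_*$, the nonlinear part of $\hat f^o$, and the terms of $\hat Q^o$ of degree at least three are $O(\epsilon^3)$. By \eqref{eq:triple}, the rescaled triple is $(A_*x,G_*,q_*)+O(\epsilon)$.

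\emph{Step 4: structured coefficients.} Suppose that the $\partial^\beta U$, $\beta\in\B$, are independent over $\R$, but satisfy a relation $\Phi[U]=0$ over a structured field $K$. Take $\Phi$ of least degree, with coefficients in $K_e$ and derivatives of order at most $e$. Let $\beta^*$ be the largest index that occurs in $\Phi$, in the graded lexicographic order. By minimality, $(\partial\Phi/\partial v_{\beta^*})[U]\neq0$.

For $\gamma\in\B$ with $0<|\gamma|\leq j$, applying $\partial^\gamma$ to the relation expresses $\partial^{\beta^*+\gamma}U$ rationally, over $K_{e+j}$, in terms of derivatives with smaller indices in $\B$. Let $N$ be the number of $\beta\in\B$ with $|\beta|\leq e+j$. The field generated over $K_{e+j}$ by the corresponding derivatives is then generated by $N-\binom{j+n-1}{n-1}+1$ of them. Its transcendence degree over $\R$ is at least $N$, so
\[
\omega(e+j)\geq\binom{j+n-1}{n-1}-1\quad\text{for all }j.
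\]
This contradicts Definition~\ref{def:str}. Since $V-U$ is a polynomial, $V$ is free.
\end{proof}

\begin{remark}
The degrees in Theorem~\ref{thm:free} cannot be lowered. Without $Q_3$ in (a), or without $f_2$ in (b), the family can consist of linear quadratic problems, whose value functions are polynomials.
\end{remark}

\section{Inverse Reinforcement Learning}\label{sec:irl}
\subsection{Relations Satisfied by the Policy}
Since $F(0)=0$ and controllability is invariant under feedback,
\begin{equation}
\operatorname{span}\left\{\ad_F^jg_i:\ j\geq0,\ 1\leq i\leq m\right\}=\R^n\label{eq:span}
\end{equation}
near the origin. By analyticity, $n$ of these vector fields have a determinant that does not vanish identically on any subdomain of $\X$. The following lemma lists the quadratic relations satisfied by $k$.

\begin{lem}\label{lem:rel}
Let Assumption~\ref{as:reg} hold, let $V$ be free, and let $K$ be a structured field that contains the entries of the true model. Then $[f\ g]$ has rank at least two over $K$. If $\pi\in K[u]$ has degree at most two and $\pi(k)=0$, then $\pi=0$ when $m<n$, and $\pi$ is a multiple of
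\begin{equation}
\pi_0(u):=u^TRu+2u^TRg^{-1}f-Q\label{eq:pi0}
\end{equation}
when $m=n$. In particular, $k$ satisfies no nontrivial affine relation over $K$.
\end{lem}

\begin{proof}
Let $m<n$. If $f$ were in the span of the $g_i$ over $K$, then $f(x)$ would lie in the range of $g(x)$ near the origin. The range of $A$ would then lie in the range of $B$, contradicting controllability. Thus $[f\ g]$ has rank $m+1$, and some $e\in K^n$ satisfies $g^Te=0$ and $f^Te=1$. Since $H(p+se)=H(p)+s$, the polynomial $H\in K[p]$ is irreducible.

If $m=n$, then the rank is $n$, and $H(-2g^{-T}Ru)=-\pi_0(u)$. Moreover,
\begin{equation}
\pi_0(-g^{-1}f)=-Q-(g^{-1}f)^TR\,g^{-1}f\neq0.\label{eq:center}
\end{equation}
The homogenization of $H$ is therefore a quadratic form of rank $n+1\geq3$, and $H$ is again irreducible.

By freeness, $K(\nabla V)$ has transcendence degree at least $n-1$ over $K$. The prime ideal of relations of $\nabla V$ thus has height at most one and contains $H$, so it is generated by $H$. Consequently, $\pi(-\frac12R^{-1}g^Tp)=aH(p)$ for some $a\in K$. This proves the claim for $m=n$. For $m<n$, the left side is invariant under $p\mapsto p+se$, so $a=0$. Since $g^T$ is onto, $\pi=0$.
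\end{proof}

\begin{remark}
Under the hypotheses of Lemma~\ref{lem:rel}, neither $V$ nor any component of $k$ is structured. In particular, no finite sigmoidal network represents them exactly on an open set. Furthermore, $\partial H/\partial p_1$ equals $F_1\neq0$ at $\nabla V$. After division by this factor, the derivatives of the HJB equation reduce any algebraic differential equation for $V$ over $K$ to a relation among $\partial_1V$ and the $\partial^\beta V$, $\beta\in\B$. By the height argument above, that relation is a multiple of $H$. In this sense, every such equation is a consequence of the HJB equation.
\end{remark}

\subsection{Analysis}
Informally, a free value function can be varied like an arbitrary solution of its HJB equation. A second structured model must follow all these variations, which forces the two equations to have the same characteristics. The following theorem makes this precise.

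\begin{thm}\label{thm:id}
Let Assumptions~\ref{as:reg} and \ref{as:str} hold, and let $V$ be free. Then every structured model that explains $k$ on a domain $\X'\subset\X$ is equivalent to the true model on $\X'$. In particular, if $(f^o,g,Q^o)$ is structured, then this conclusion holds for almost every member of either family in Theorem~\ref{thm:free} that satisfies Assumption~\ref{as:reg}.
\end{thm}

\begin{proof}
After a constant linear change of the input in both models, $R=\mathrm{I}_m$ and $\tilde R=\diag(r_1,\ldots,r_m)$ with $r_i>0$. It suffices to prove that
\begin{equation}
(\tilde f,\tilde g)=\rho(f,g),\qquad\tilde R=cR\label{eq:goal}
\end{equation}
for constants $\rho\neq0$ and $c>0$. Indeed, by \eqref{eq:explain}, the function $h:=\rho\tilde V/c-V$ then satisfies $g^T\nabla h=0$ and $f^T\nabla h=Q-\tilde Q/c$. By analyticity, \eqref{eq:goal} needs to be proved only on some subdomain.

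\emph{Step 1: regularity.} By \eqref{eq:explain}, the distributional derivatives of $\tilde V$ along $\tilde f$ and the $\tilde g_i$ are analytic. The same then holds along all their Lie brackets. Near a point where this Lie algebra has maximal rank, the Frobenius theorem gives analytic coordinates $(y,y')$ on a box in which the algebra spans the $y$ directions. Thus $\nabla_y\tilde V$ is analytic, and $\tilde V(y,y')-\tilde V(0,y')$ is an analytic solution of \eqref{eq:explain}. Restrict to this box, and assume that $\tilde V$ is analytic.

\emph{Step 2: linearization.} Use the linear coordinates in the definition of freeness. Let $K$ be the structured field generated by the two models, and let $E$ be generated over $K$ by $V$, $\tilde V$, and all their derivatives. Let $\delta:E\to\Omega_{E/K}$ be the universal derivation that vanishes on $K$. Two standard facts are used. In characteristic zero, elements that are algebraically independent over $K$ have differentials that are linearly independent over $E$ \cite[Theorem 16.14]{Eisenbud1995}. The formula $\partial_i(a\,\delta b)=(\partial_ia)\delta b+a\,\delta(\partial_ib)$ makes $\Omega_{E/K}$ a module over the ring $\mathcal D$ of linear differential operators with coefficients in $E$ \cite{Johnson1969}.

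Let $v:=\delta V$, $\tilde v:=\delta\tilde V$, and $\tilde F:=\tilde f+\tilde gk$. Applying $\delta$ to \eqref{eq:explain}, and to the same equations for the true model, yields
\begin{equation}
Fv=0,\qquad\tilde F\tilde v=0,\qquad\tilde g_i\tilde v=r_ig_iv.\label{eq:lin}
\end{equation}
Since the linearization of $F$ is invertible, $F_1\neq0$. Every $L\in\mathcal D$ can therefore be written as $L'F+L''$, where $L''$ does not involve $\partial_1$. By freeness, the $\partial^\beta v$, $\beta\in\B$, are linearly independent. Hence
\begin{equation}
Lv=0\iff L\in\mathcal DF.\label{eq:ann}
\end{equation}
In particular, if $L\neq0$ and $Lv=0$, then $\xi^TF$ divides the principal symbol $\sym(L)\in E[\xi]$. As $[f\ g]$ has rank at least two, $g_i\wedge(f+gu)$ is a nonzero affine function of $u$. By Lemma~\ref{lem:rel} and \eqref{eq:ann},
\begin{equation}
g_i\wedge F\neq0\quad\text{and}\quad g_iv\neq0.\label{eq:nonzero}
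\end{equation}

\emph{Step 3: the dynamics agree up to a function.} The first claim is that $\tilde F\wedge F=0$. Assume that $\tilde F\neq0$. Since $\tilde F\tilde v=0$, one has $\tilde F^j\tilde g_1\tilde v=(\ad^j_{\tilde F}\tilde g_1)\tilde v$. The $n+1$ vector fields $\ad^j_{\tilde F}\tilde g_1$, $0\leq j\leq n$, are dependent over $E$. Thus an operator $L=\sum_{j\leq s}a_j\tilde F^j$ with $a_s=1$ annihilates $\tilde g_1\tilde v=r_1g_1v$. By \eqref{eq:ann}, the linear form $\xi^TF$ divides
\[
\sym(Lg_1)=(\xi^T\tilde F)^s\,\xi^Tg_1.
\]
By \eqref{eq:nonzero}, it divides $\xi^T\tilde F$, which proves the claim.

The entries of $(\tilde f+\tilde gu)\wedge(f+gu)$ are therefore polynomials over $K$, of degree at most two, that vanish at $k$. If $m=n$, they also vanish at $-g^{-1}f$. By Lemma~\ref{lem:rel} and \eqref{eq:center}, they vanish identically.

Regard the rows of $[f\ g]$ and $[\tilde f\ \tilde g]$ as linear forms $l_i$ and $\tilde l_i$ in $m+1$ variables. Then $\tilde l_il_j=\tilde l_jl_i$ for all $i,j$. Two of the forms, say $l_1$ and $l_2$, are independent, so $l_1$ divides $\tilde l_1$. Thus $\tilde l_1=\rho l_1$ with $\rho\in K$, and $\tilde l_j=\rho l_j$ for every $j$. Hence $(\tilde f,\tilde g)=\rho(f,g)$. Since $k\neq0$, equation \eqref{eq:explain} gives $\rho\neq0$.

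\emph{Step 4: the function is constant.} Equations \eqref{eq:lin} now read
\begin{equation}
Fv=F\tilde v=0,\qquad g_i\tilde v=(r_i/\rho)g_iv.\label{eq:lin2}
\end{equation}
Consider the vector fields $X$ over $E$ for which $X\tilde v=Yv$ for some vector field $Y$. They form a vector space that contains the $g_i$. The space is invariant under $\ad_F$, because
\[
(\ad_FX)\tilde v=FX\tilde v=FYv=(\ad_FY)v.
\]
By \eqref{eq:span}, it contains every vector field. Write $\partial_j\tilde v=Y_jv$. Then $(\partial_iY_j-\partial_jY_i)v=0$, and \eqref{eq:ann} gives
\[
\xi_i\,\xi^TY_j=\xi_j\,\xi^TY_i\quad\text{whenever }\xi^TF=0.
\]
Thus every nonzero vector of the hyperplane $\xi^TF=0$ is an eigenvector of the linear map $\xi\mapsto(\xi^TY_j)_j$. On that hyperplane the map is therefore a scalar $\kappa\in E$. Each $Y_j-\kappa\partial_j$ is then a multiple of $F$, so
\begin{equation}
\partial_j\tilde v=\kappa\,\partial_jv,\quad j=1,\ldots,n.\label{eq:prop}
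\end{equation}
By \eqref{eq:nonzero} and \eqref{eq:lin2}, $\kappa=r_i/\rho$ for every $i$. Hence the $r_i$ have a common value $c$, and $\kappa=c/\rho\in K$.

Suppose that $\nabla\kappa\neq0$. Cross-differentiation of \eqref{eq:prop} shows that the vector fields $(\partial_i\kappa)\partial_j-(\partial_j\kappa)\partial_i$ annihilate $v$, so they are multiples of $F$. They also annihilate $\kappa$, and one of them is nonzero since $n\geq2$. Therefore $\nabla\kappa^T(f+gk)=0$. This is an affine relation for $k$ over $K$, so $g_i^T\nabla\kappa=0$ by Lemma~\ref{lem:rel}. Now $F$ and all the $g_i$ annihilate $\kappa$, and \eqref{eq:span} gives $\nabla\kappa=0$, a contradiction. Thus $\rho$ is constant, and \eqref{eq:goal} holds.
\end{proof}

The next theorem uses the familiar device of solving the HJB equation for the cost. It shows that $o(j^{n-1})$ cannot be replaced by $O(j^{n-1})$ for the competing model, and that freeness cannot be omitted.

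\begin{thm}\label{thm:sharp}
Under Assumptions~\ref{as:reg} and \ref{as:str}, there is an inequivalent model that satisfies Assumption~\ref{as:reg}, has the same $V$ and $k$, and has $\omega(j)=O(j^{n-1})$. If $V$ is structured, then so is this model.
\end{thm}

\begin{proof}
Keep $g$ and $R$, and set $\tilde f:=f+\|x\|^2x$ and $\tilde Q:=Q-\|x\|^2x^T\nabla V$. The linear quadratic approximation is unchanged, and $V$ solves the new HJB equation. Equivalence would force $\rho=1$ and $\tilde f=f$, which is false. The new model is clearly structured if $V$ is. In general, since $F_1\neq0$, the differentiated HJB equation expresses all derivatives of $V$ up to order $j+1$ rationally in terms of $\partial_1V$, the derivatives of the true model up to order $j$, and the $\partial^\beta V$ with $\beta\in\B$ and $|\beta|\leq j+1$. The last group has $\binom{j+n}{n-1}=O(j^{n-1})$ members.
\end{proof}

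\section{Estimation from Recorded Data}\label{sec:est}
\subsection{Informative Data}
Theorem~\ref{thm:id} uses the policy on an open set, but much less data is needed. Fix a domain $\X'\subset\X$. A \emph{candidate} is a structured model on $\X'$, together with an analytic feedback that it explains.

A continuous disturbance is called \emph{rough} on $[T_0,T_1]$, $T_1>T_0$, if there is a dense set of times at which $\zeta^Td$ is nondifferentiable for every $\zeta\in\R^n\setminus\{0\}$. The sum of an $n$-dimensional Brownian motion and any differentiable signal is almost surely rough. Indeed, for each rational $t$, the standardized Brownian increments over $[t+2^{-j-1},t+2^{-j}]$ are independent and almost surely dense in $\R^n$, whereas differentiability would force their components along $\zeta$ to tend to zero.

Part (a) of the next theorem is related to the use of rough inputs in \cite{Boulle2026}. Part (b) adapts the dimension count of \cite{Sontag2002}.

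\begin{thm}\label{thm:data}
Let Assumptions~\ref{as:reg} and \ref{as:str} hold, and let $V$ be free.
\begin{enumerate}
\item[(a)] If $d$ is rough and $x(t)\in\X'$ on $[T_0,T_1]$, then no nonzero analytic function on $\X'$ vanishes along the trajectory. Every candidate whose feedback reproduces $u(t)$ from $x(t)$ on $[T_0,T_1]$ is equivalent to the true model.
\item[(b)] Let a family of candidates be indexed by $\theta$ in an open set $\Theta\subset\R^M$, with feedbacks $k_\theta(x)$ that are analytic in $(\theta,x)$. For almost every choice of $M+1$ states in $\X'$, every member whose feedback agrees with $k$ at these states is equivalent to the true model.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\varphi$ be analytic with $\varphi(x(t))\equiv0$, and let $\zeta(t):=\nabla\varphi(x(t))$. Both $\zeta$ and $\zeta^Td=-\zeta^TF(x)$ are continuously differentiable. Since $d$ is continuous,
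\[
\zeta(t_*)^Td(t)=\zeta(t)^Td(t)-\left(\zeta(t)-\zeta(t_*)\right)^Td(t)
\]
is differentiable at $t=t_*$. By roughness, $\zeta$ vanishes at a dense set of times, and hence at all times. By induction, all derivatives of $\varphi$ vanish along the trajectory, so $\varphi=0$. Apply this to the difference of the two feedbacks, and use Theorem~\ref{thm:id}.

(b) Let $\Theta_0$ be the open set on which $k_\theta\not\equiv k$, and let $\Theta_j\subset\Theta_0$ be the set on which $k_\theta$ agrees with $k$ at the first $j$ states. Suppose that $\Theta_j$ is covered by countably many connected analytic submanifolds of $\Theta_0$ of dimension at most $M-j$, as holds for $j=0$. Pick one parameter on each. For almost every next state, $k_\theta$ differs from $k$ at that state for all the picked parameters.

The zero set of a nonzero analytic function on a connected manifold is covered by countably many hypersurfaces, because in a chart each zero is a regular zero of the function or of one of its derivatives. This proves the covering property for $j+1$. Hence $\Theta_{M+1}$ is empty after almost every successive choice. The set of tuples for which it is nonempty is the projection of a $\sigma$-compact set, so it is measurable, and it is null by Fubini's theorem. Theorem~\ref{thm:id} completes the proof.
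\end{proof}

\subsection{Online Estimator}
For a fully actuated agent, $m=n$, the reward can be found by linear regression. As in \cite{Self2020}, let $R=\diag(r_1,\ldots,r_n)$, and fix the scale by $r_1=1$. Suppose that
\begin{equation}
2Rg^{-1}f=\theta^T\sigma(x),\qquad Q=W_Q^T\sigma_Q(x),\label{eq:feat}
\end{equation}
where $\theta$ and $W_Q$ are unknown, and $\sigma$ and $\sigma_Q$ are known structured feature vectors on $\X$, each with linearly independent entries. The HJB equation $\pi_0(k)=0$ then reads $u_1^2+\phi^TW^*=0$, where
\begin{align*}
\phi(x,u)&:=\left[u_2^2;\ldots;u_n^2;\ u\otimes\sigma(x);\ -\sigma_Q(x)\right],\\
W^*&:=\left[r_2;\ldots;r_n;\ \operatorname{vec}\theta;\ W_Q\right].
\end{align*}
This identity involves neither $d$, $\dot x$, nor $V$. In the spirit of concurrent learning \cite{Chowdhary2010}, consider the update law
\begin{equation}
\dot{\hat W}(t)=-\Gamma\int_{T_0}^{\min(t,T_1)}\phi(s)\left(\phi(s)^T\hat W(t)+u_1^2(s)\right)\dif s,\label{eq:update}
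\end{equation}
where $\phi(s):=\phi(x(s),u(s))$ and $\Gamma>0$ is a scalar gain. In the following theorem, the rank condition on the recorded data is proved rather than assumed.

\begin{thm}\label{thm:online}
Let $m=n$, let Assumptions~\ref{as:reg} and \ref{as:str} and the parameterization above hold, and let $V$ be free. If $d$ is rough and $x(t)\in\X$ on $[T_0,T_1]$, then $\hat W(t)$ converges exponentially to $W^*$.
\end{thm}

\begin{proof}
Let $\Sigma:=\int_{T_0}^{T_1}\phi\phi^T\dif s$, and suppose that $W^T\Sigma W=0$. By Theorem~\ref{thm:data}(a), $W^T\phi(x,k(x))$ vanishes on $\X$. By Lemma~\ref{lem:rel}, the polynomial $W^T\phi(x,u)$ is a multiple of $\pi_0$. It has no term $u_1^2$, so it is zero, and independence of the features gives $W=0$. Thus $\Sigma>0$. For $t\geq T_1$, the error $\tilde W:=W^*-\hat W$ satisfies $\dot{\tilde W}=-\Gamma\Sigma\tilde W$, and hence $\frac{\dif}{\dif t}\|\tilde W\|^2\leq-2\Gamma\lambda_{\min}(\Sigma)\|\tilde W\|^2$.
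\end{proof}

\section{Example}\label{sec:ex}
The demonstrator simulated in \cite{Self2020} illustrates both sides of the theory. With $\Psi(x_1):=x_1^2\left(\frac\pi2+\tan^{-1}(5x_1)\right)$, its undisturbed dynamics are
\begin{equation}
\dot x_1=x_2,\qquad\dot x_2=-\tfrac12\Psi'(x_1)+\theta_3x_2+3u,\label{eq:ex}
\end{equation}
with $\theta_3=4$, $Q=x_2^2$, and $R=1$. Its value function is $\Psi(x_1)+x_2^2$, and its policy is $u=-3x_2$. Direct substitution shows that the same value function and policy solve the HJB equation for every $\theta_3<9/2$ with $Q=(9-2\theta_3)x_2^2$. These models are pairwise inequivalent. For this benchmark, the weight of $x_2^2$ therefore cannot be learned without some information about the disturbance or about $\theta_3$.

The ambiguity disappears under almost every small perturbation of the following form. The plant \eqref{eq:ex} is structured and has a controllable linearization. Consider
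\[
Q=x_2^2+\epsilon\|x\|^4+Q_2+Q_3,
\]
with $\epsilon>0$ fixed and $Q_2$ positive definite. By Theorems~\ref{thm:free} and \ref{thm:id}, for almost every $(Q_2,Q_3)$, the policy on any open subset of $\X$ determines the plant and the reward, up to equivalence, among all structured models. The observer does not need to know that the drift contains an arctangent or that the cost is a polynomial.

\section{Conclusion}\label{sec:con}
For nondegenerate analytic regulators with at least two states, generic low-order terms in the cost, or in the cost and the drift, make the value function free. Among structured models, one stationary policy then determines the dynamics and the reward up to scaling and shaping, without any use of the observed transitions.

The results assume exact measurements and an exactly optimal policy. They provide no bound on conditioning, which can be expected to be poor near linear quadratic problems, and Theorem~\ref{thm:free} does not certify any individual model. Explicit tests for freeness, stability estimates under noise, and a convergent online estimator for underactuated agents remain open.

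\begin{thebibliography}{99}
\bibitem{Ng2000} A. Y. Ng and S. Russell, ``Algorithms for inverse reinforcement learning,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2000.
\bibitem{Kalman1964} R. E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol. 86, pp. 51--60, 1964.
\bibitem{Self2020} R. Self, M. Abudia, and R. Kamalapurkar, ``Online inverse reinforcement learning with unknown disturbances,'' arXiv:2003.03912, 2020.
\bibitem{Ng1999} A. Y. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 1999.
\bibitem{Cao2021} H. Cao, S. N. Cohen, and L. Szpruch, ``Identifiability in inverse reinforcement learning,'' arXiv:2106.03498, 2021.
\bibitem{Jean2019} F. Jean and S. Maslovskaya, ``Injectivity of the inverse optimal control problem for control-affine systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2019.
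\bibitem{Town2022} J. Town, Z. Morrison, and R. Kamalapurkar, ``Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning,'' arXiv:2210.16299, 2022.
\bibitem{Herman2016} M. Herman, T. Gindele, J. Wagner, F. Schmitt, and W. Burgard, ``Inverse reinforcement learning with simultaneous estimation of rewards and dynamics,'' in \emph{Proc. Int. Conf. Artif. Intell. Stat.}, 2016.
\bibitem{Reddy2018} S. Reddy, A. Dragan, and S. Levine, ``Where do you think you're going?: Inferring beliefs about dynamics from behavior,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2018.
\bibitem{Magnac2002} T. Magnac and D. Thesmar, ``Identifying dynamic discrete decision processes,'' \emph{Econometrica}, vol. 70, pp. 801--816, 2002.
\bibitem{Rawat2026} P. Rawat and J. Rust, ``Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior,'' arXiv:2608.24362, 2026.
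\bibitem{Batra2026} N. Batra, ``From optimal actions to world models: Identifiability of transition kernels in discounted MDPs,'' arXiv:2608.07301, 2026.
\bibitem{Richens2025} J. Richens \emph{et al.}, ``General agents need world models,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2025.
\bibitem{Letcher2026} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson, ``Inverting the Bellman equation: From $Q$-values to world models,'' arXiv:2606.21173, 2026.
\bibitem{Yu2026} M. Yu and Y.-H. Ni, ``Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics,'' arXiv:2608.11932, 2026.
\bibitem{Poincare1892} H. Poincar\'e, \emph{Les M\'ethodes Nouvelles de la M\'ecanique C\'eleste}, vol. 1. Gauthier-Villars, 1892.
\bibitem{Ostrowski1920} A. Ostrowski, ``\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen,'' \emph{Math. Z.}, vol. 8, pp. 241--298, 1920.
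\bibitem{Kolchin1973} E. R. Kolchin, \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.
\bibitem{Johnson1969} J. Johnson, ``K\"ahler differentials and differential algebra,'' \emph{Ann. of Math.}, vol. 89, pp. 92--98, 1969.
\bibitem{Katriel2003} G. Katriel, ``Solution to Rubel's question about differentially algebraic dependence on initial values,'' \emph{Illinois J. Math.}, vol. 47, pp. 1261--1272, 2003.
\bibitem{Ohtsuka2011} T. Ohtsuka, ``Solutions to the Hamilton-Jacobi equation with algebraic gradients,'' \emph{IEEE Trans. Autom. Control}, vol. 56, pp. 1874--1885, 2011.
\bibitem{Albrekht1961} E. G. Al'brekht, ``On the optimal stabilization of nonlinear systems,'' \emph{J. Appl. Math. Mech.}, vol. 25, pp. 1254--1266, 1961.
\bibitem{Lukes1969} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol. 7, pp. 75--100, 1969.
\bibitem{Brunovsky1970} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, pp. 173--188, 1970.
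\bibitem{Eisenbud1995} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{Boulle2026} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``A zero-one law for one-shot system identification,'' arXiv:2607.15832, 2026.
\bibitem{Sontag2002} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.
\bibitem{Chowdhary2010} G. Chowdhary, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' Ph.D. dissertation, Georgia Institute of Technology, 2010.
\end{thebibliography}
\end{document}
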